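# Typical breakdown of the projected gradient flow in low-rank optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The small-step behaviour of projected projected-gradient descent (P²GD) on symmetric matrices of bounded rank has been studied through a differential inclusion, the projected gradient flow. For a quadratic cost on the double cone, this flow is known to exist forever, because an apocalypse keeps it off the singular point. This paper asks whether the flow can cease to exist from a random initial point. We show that it can, for every rank bound 2 ≤ r < n. For any absolutely continuous law of the initial point, there is a C^∞ strongly convex cost, with condition number arbitrarily close to one, for which the following happens with probability arbitrarily close to one: the trajectory reaches in finite time a nonstationary matrix from which no solution starts. In contrast, almost every cost in a finite-dimensional family of perturbations has global solutions from all initial points.

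**Keywords:** low-rank optimization, symmetric matrices, projected gradient flow, differential inclusion, nonexistence, apocalypse.

# Chapter 1. Introduction

Many problems ask for a symmetric matrix of small rank that fits given data. They take the form

$$\min_{X\in C} f(X),\qquad C:=S_{\le r}(n),\tag{1.1}$$

where $S_{\le r}(n)$ is the set of real symmetric $n\times n$ matrices of rank at most $r<n$. The P²GD method [2] steps along a projection of $-\nabla f$ onto the tangent cone $T_C$ and then projects back onto $C$. It can follow an *apocalypse* [3], a sequence whose stationarity measure tends to zero although its limit is not stationary. Remedies are given in [4].

Tavier [1], building on an unpublished manuscript of Olikier, studies this failure through the continuous-time model

$$\dot X(t)\in P_{T_C(X(t))}\big(-\nabla f(X(t))\big).\tag{1.2}$$

His main theorem concerns a least-squares cost on the double cone $S_{\le1}(2)$. Outside one ray, the trajectories on the upper nappe never reach the apex, and therefore exist for all time [1, Theorem 4.7].

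## 1.1 Existence results and research question

### 1.1.1 General closed sets

On Clarke regular sets, (1.2) has solutions [5], [6]. The set $C$ is not Clarke regular. On irregular sets, existence is known for relaxed notions, such as Krasovskii solutions [6, Theorem 4.2] and curves of near-steepest descent [7].

The closest negative result that we know is [6, Example 3.4]. Its feasible set is a self-similar union of infinitely many segments, and no solution starts from its centre. The obstacles there belong to the feasible set, which is not semialgebraic.

### 1.1.2 Low-rank matrices

On matrices of rank $r$, (1.2) is a smooth differential equation, an instance of dynamical low-rank approximation [8]. For least-squares costs, global existence is known when the target and the initial point are positive semidefinite [9, Lemma 2.7]. In the rectangular case, convergence from almost every initial point is shown in [10].

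The singular set cannot always be avoided. If the target $A$ of [1] is made negative definite, the eigenvalue of $X=\lambda uu^\top\succeq0$ obeys $\dot\lambda=u^\top Au-\lambda$. Every trajectory of the upper nappe then hits the apex in finite time. At singular points, [1, Section 4.1.1] proposes to use the inclusion (1.2).

### 1.1.3 Research question

Does this inclusion always provide a continuation? More precisely, *for a smooth strongly convex cost, does (1.2) have a global solution from almost every initial point?*

## 1.2 Contributions

- **A negative answer.** For all $2\le r<n$, we construct $C^\infty$ costs, with Hessian uniformly as close to the identity as desired, for which most trajectories end in finite time (Theorem 3.5). For any absolutely continuous initialization, the probability of this event can be made arbitrarily close to one (Corollary 3.6). This is the main result.

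- **A mechanism.** A trap of the type found in [1], applied along alternating directions, removes one eigenvalue at a prescribed moment (Proposition 3.3). Accumulating cycles of four pulses then rule out every continuation (Proposition 3.4).

- **The limits of the phenomenon.** As a complement, we check that such an example requires $r\ge2$ and a nonanalytic cost, and that almost every perturbation in an explicit family destroys it (Theorem 4.3).

## 1.3 Structure

Chapter 2 fixes the notion of solution. Chapter 3 contains the construction. Chapter 4 studies the dependence on the cost.

# Chapter 2. Preliminaries

## 2.1 Notations

The space $S(n)$ of symmetric matrices carries the Frobenius inner product and norm $\|\cdot\|$. We write $\|\cdot\|_2$ for operator norms, $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, and $[U,V]:=UV-VU$. The orthogonal projector onto $\ker X$ is $Q_X$.

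The symmetric matrices of rank $r$ form an analytic manifold $S_r(n)$. It is open in $C$ and has one connected component for each signature. Null sets refer to its Riemannian volume. All costs are $C^\infty$.

## 2.2 Projection onto the tangent cone

By [1, Theorem 3.2 and Proposition 3.4], for $X\in C$ and $G\in S(n)$,

$$P_{T_C(X)}(G)=G-Q_XGQ_X+P_{S_{\le r-\operatorname{rank}X}(n)}(Q_XGQ_X).\tag{2.1}$$

As for any closed cone, each $V\in P_{T_C(X)}(G)$ satisfies $\langle G,V\rangle=\|V\|^2$, and hence $\|V\|\le\|G\|$.

## 2.3 Solutions and dead ends

**Definition 2.1.** A *solution* is a locally absolutely continuous curve in $C$, defined on $[0,T]$ or $[0,T)$ with $T>0$, that satisfies (1.2) for almost every $t$. It is *maximal* if it has no proper extension, and *global* if it is defined on $[0,\infty)$. A *dead end* is a point of $C$ from which no solution starts.

On $S_r(n)$, the right-hand side of (1.2) is a smooth tangent vector field. Solutions are therefore unique as long as their rank is $r$, and dead ends have rank less than $r$.

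**Lemma 2.2.** *Let $f$ be bounded below on $C$. Every solution extends to a maximal solution, which is either global or defined on a compact interval $[0,T]$, with $X(T)$ a dead end.*

*Proof.* Maximal extensions exist by Zorn's lemma. Along a solution, $\frac{d}{dt}f(X)=-\|\dot X\|^2$ almost everywhere, so $\dot X$ is square integrable. A solution on a bounded interval $[0,T)$ thus extends to $[0,T]$. It extends further unless $X(T)$ is a dead end. □

# Chapter 3. Breakdown of the flow

Throughout this chapter, $2\le r<n$. We set $m:=r-1\ge1$ and $q:=n-m\ge2$, and fix $\varepsilon\in(0,1/\sqrt m)$.

**Outline.** We perturb the cost $\frac12\|X\|^2$. Near a matrix of rank $m$, the $m$ large eigenvalues decay steadily and serve as a clock. The remaining block lives on the cone $S_{\le1}(q)$, where we drive it with a forcing that depends on the clock. Sections 3.1–3.5 design this forcing. Section 3.6 steers most trajectories into the region where it acts.

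## 3.1 Coordinates near the singular set

For $B\in S(m)$, $K\in\mathbb R^{q\times m}$ and $Y\in S(q)$, put

$$X=R\begin{bmatrix}B&0\\0&Y\end{bmatrix}R^\top,\qquad R:=\exp\begin{bmatrix}0&-K^\top\\K&0\end{bmatrix}.\tag{3.1}$$

We require $\|Y\|_2<\sigma_m(B)$. We also restrict $K$ to a small open ball around $0$, on which the span of the first $m$ columns of $R$ is a local parameterization of the Grassmann manifold.

This span is the dominant invariant subspace of $X$, which depends smoothly on $X$. Hence $(B,K,Y)$ are smooth coordinates on an open cone $\mathcal V\subset S(n)$. For $\lambda>0$, the coordinates of $\lambda X$ are $(\lambda B,K,\lambda Y)$. Moreover, $X\in C$ if and only if $\operatorname{rank}Y\le1$. We define the *clock*

$$\tau:=1-\|B\|.$$

The set

$$\mathcal K:=\{\operatorname{diag}(B,0):\ \|B\|=1,\ \sigma_m(B)\ge\varepsilon\}$$

is a compact subset of $\mathcal V$. Choose $\rho\in(0,1/4)$ such that the closed $2\rho$-neighbourhood of $\mathcal K$ lies in $\mathcal V$, and let $\mathcal U$ be its closed $\rho$-neighbourhood. Let $\chi$ be a smooth cutoff supported in the former and equal to one near $\mathcal U$. Set $\ell:=\rho/40$.

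Let $e_1,\dots,e_q$ be the standard basis of $\mathbb R^q$ and $E_l:=e_le_l^\top$. For $Y\in S_{\le1}(q)$, define

$$x_l:=\|Ye_l\|,\qquad y_l:=\Big(\sum_{i\ne l}x_i^2\Big)^{1/2},\qquad \Delta:=\min_l y_l.$$

Then $|Y_{ll}|\,\|Y\|=x_l^2$. Also, $y_l=0$ if and only if $Y$ lies on the *axis* $\mathbb RE_l$, and $\Delta=0$ if and only if $Y$ is diagonal.

## 3.2 The reduced system

A *forcing* is a smooth map $A=\operatorname{diag}(a_1,\dots,a_q):\mathbb R\to S(q)$, supported in $[0,4\ell]$, such that at most one $a_i$ is nonzero at each point. It defines the cost

$$f(X)=\tfrac12\|X\|^2-h(X),\qquad h(X):=\chi(X)\,\langle A(\tau),Y\rangle.\tag{3.2}$$

The norm $\|h\|_{C^2}$ is at most a constant times $\|A\|_{C^2}$.

We call a solution *tracked* if it starts with $\tau=0$ within distance $\rho/2$ of $\mathcal K$. We follow a tracked solution only while $\tau\le4\ell$.

**Lemma 3.1.** *There are constants $M>0$ and $\eta_0\in(0,1/4]$ with the following property. If $\|A\|+\|A'\|\le\eta_0$ everywhere, then every tracked solution stays in $\mathcal U$ and satisfies, almost everywhere,*

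$$\dot\tau=1-\tau+\langle A'(\tau),Y\rangle\in[\tfrac12,2],\qquad \dot Y=-Y+V+W.\tag{3.3}$$

*Here $V=A-Q_YAQ_Y$ if $Y\ne0$, $V=A$ if $Y=0$, and*

$$\langle W,Y\rangle=0,\qquad \|W\|\le M\|A\|\,\|Y\|\,\Delta\le\Delta.\tag{3.4}$$

*Proof.* Consider any velocity $\dot X$ at $X\in\mathcal U$. Put $H:=R^\top\dot XR$ and $\Omega:=R^\top\dot R$, which is skew-symmetric. Differentiating (3.1) gives

$$H=\operatorname{diag}(\dot B,\dot Y)+[\Omega,\operatorname{diag}(B,Y)].$$

Since $\langle[\Omega_{11},B],B\rangle=0$, we obtain

$$\dot\tau=-\frac{\langle B,H_{11}\rangle}{\|B\|},\qquad \dot Y=H_{22}-[\Omega_{22},Y].\tag{3.5}$$

The matrix $\Omega$ depends linearly on $H$. It vanishes when $H_{21}=0$, because such a velocity changes only $B$ and $Y$. By compactness, $\|\Omega\|\le M_0\|H_{21}\|$ on $\mathcal U$ for some constant $M_0$.

By (3.5),

$$Dh(X)[\dot X]=-\langle A',Y\rangle\frac{\langle B,H_{11}\rangle}{\|B\|}+\langle A,H_{22}\rangle+\operatorname{tr}(\Omega_{22}[A,Y]).$$

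As $A$ is a multiple of one $E_i$, we have $\|[A,Y]\|\le\sqrt2\,\|A\|\,y_l$ for every $l$. The blocks of $G:=-R^\top\nabla f(X)R$ therefore satisfy

$$G_{11}=-B-\langle A',Y\rangle\frac{B}{\|B\|},\qquad G_{22}=A-Y,\qquad \|G_{21}\|\le M_0\|A\|\Delta.$$

The kernel of $X$ is $R(\{0\}\times\ker Y)$, and $A$ has rank at most one. By (2.1), the inclusion (1.2) thus reads

$$H_{11}=G_{11},\qquad H_{21}=G_{21},\qquad H_{22}=-Y+V.$$

Substituting into (3.5) gives the two equations in (3.3), with $W=-[\Omega_{22},Y]$. It also gives the equality and the first inequality in (3.4), with $M=2M_0^2$.

On $\mathcal U$ we have $\|Y\|\le\|X\|\le5/4$. Choose $\eta_0\le1/4$ so small that $M\eta_0\|Y\|\le1$ and $\|\nabla f\|\le2$ on $\mathcal U$. While the solution is in $\mathcal U$ and $\tau\le4\ell$, we then have $\dot\tau\in[1/2,2]$. This lasts at most $8\ell$ units of time, during which the solution moves by at most $16\ell<\rho/2$. Hence it does not leave $\mathcal U$. □

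From now on, all forcings satisfy the bound of Lemma 3.1. A tracked solution is followed for a time at most $8\ell<1/4$. We write $Y[\tau]$ for the value of $Y$ when the clock shows $\tau$.

## 3.3 Pulses

Since $YV=YA$, system (3.3) gives

$$\tfrac12\tfrac{d}{dt}x_l^2=-x_l^2+a_lY_{ll}+\langle Ye_l,We_l\rangle.\tag{3.6}$$

Summing over all indices yields

$$\tfrac12\tfrac{d}{dt}\|Y\|^2=-\|Y\|^2+\langle A,Y\rangle,\qquad\text{and so}\qquad \tfrac{d}{dt}\|Y\|\le\|A\|.\tag{3.7}$$

Summing over the indices other than $l$, and using $\|W\|\le y_l$, yields

$$|\dot y_l|\le2y_l\quad\text{if }A\in\mathbb RE_l,\qquad\quad |\dot y_l|\le\Big(2+\frac1{\|Y\|}\Big)y_l\quad\text{if }Y\ne0.\tag{3.8}$$

Fix a smooth function $\psi\ge0$ of integral one, with compact support in $(0,1)$. For a compact interval $I$, the *pulse* on $I$ is

$$\psi_I(\tau):=|I|^{-1}\psi\big((\tau-\min I)/|I|\big).$$

Define $\omega(\eta):=\eta e^{-1/\eta}$ for $\eta\in(0,1]$, so that $0<\omega(\eta)\le\eta$.

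**Lemma 3.2.** *Consider a tracked solution on a compact time interval throughout which $A\in\mathbb RE_i$, for a fixed $i$.*

*(a) If $Y\in\mathbb RE_i$ at one time, this holds throughout.*

*(b) If $l\ne i$ and $Y\in\mathbb RE_l\setminus\{0\}$ at one time, this holds throughout.*

*(c) If $\Delta\ge\eta$ at one time, with $\eta\in(0,1]$, then $\Delta\ge\omega(\eta)$ throughout.*

*In case (a) with $l=i$, and in case (b), we have $Y=zE_l$, where*

$$\dot z=a_l(\tau)-z,\qquad \dot\tau=1-\tau+a_l'(\tau)z.\tag{3.9}$$

*Proof.* We apply Grönwall's inequality in both directions of time. By (3.8), $y_i$ varies by a factor at most $e^{1/2}<2$. This proves (a).

In case (b), $\|Y\|\ge y_i$ is therefore bounded away from zero, and the second estimate in (3.8) keeps $y_l$ equal to zero.

In case (c), $\|Y\|\ge y_i\ge\eta/2$. Hence $|\dot y_l|\le(4/\eta)y_l$ for every $l$, over a time less than $1/4$.

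Finally, $W=0$ and $V=a_lE_l$ in cases (a) and (b), which gives (3.9). □

Part (c) is a version of the trapping in [1, Theorem 4.7]: a rank-one force of fixed direction cannot push an off-axis point into the apex. Part (b) is the diagonal invariance observed in [1, Section 3.3.4], which also underlies the examples in [3] and [9].

## 3.4 Collapse in finite time

One pulse cannot bring a nondiagonal $Y$ to zero, but infinitely many can. Let $c\in\{\ell,3\ell\}$.

**Proposition 3.3.** *Let $\varsigma\in\{1,-1\}$. For every sufficiently small $\mu>0$, there is a forcing supported in $[c-\ell,c]$, of $C^2$ norm $O(\mu)$, with the following property. Suppose that $A$ agrees with it on $[c-\ell,c]$, and consider a tracked solution with $Y[c-\ell]$ nondiagonal.*

*(a) If $\varsigma Y[c-\ell]\succeq0$ and $\|Y[c-\ell]\|\le\mu$, then $Y\ne0$ while $c-\ell\le\tau<c$, and $Y=0$ when $\tau=c$.*

*(b) If $\varsigma Y[c-\ell]\preceq0$, then $Y$ keeps its sign and remains nondiagonal while $c-\ell\le\tau\le c$.*

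*Proof.* For $j\ge0$, let $\mu_j:=2^{-j}\mu$, and call

$$\Big[c-\frac{\ell}{j+1},\ c-\frac{\ell}{j+2}\Big]$$

the $j$th *round*. Divide it into $q$ equal intervals. On the $i$th of them, $I$, set

$$A:=-2\varsigma\mu_j\,\psi_I\,E_i.$$

On round $j$, the $k$th derivative of $A$ is $O(\mu\,2^{-j}(j+2)^{2k+2})$. Thus $A$ extends smoothly by zero, with $C^2$ norm $O(\mu)$.

By Lemma 3.2(c), $Y$ stays nondiagonal while $\tau<c$. In particular, it stays nonzero and keeps its sign.

*(a)* Here $\langle A,Y\rangle\le0$, so $\|Y\|$ is nonincreasing by (3.7). Suppose that $\|Y\|\le\mu_j$ at the start of round $j$. During that round, (3.4) and (3.6) give

$$\dot x_l\le-\frac{|a_l|}{\mu_j}\,x_l+M\mu_j^2\|A\|.$$

Since $\dot\tau\in[1/2,2]$, we have $\int|a_l|\,dt\ge\mu_j$ and $\int\|A\|\,dt\le4q\mu_j$ over the round. The final value of each $x_l$ is thus at most $e^{-1}$ times its initial value, plus $4qM\mu_j^3$. For small $\mu$, it follows that at the end of the round

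$$\|Y\|\le e^{-1}\mu_j+4q^{3/2}M\mu_j^3\le\mu_{j+1}.$$

Induction and continuity give $Y[c]=0$.

*(b)* Here $\langle A,Y\rangle\ge0$, so $\frac{d}{dt}\|Y\|\ge-\|Y\|$. Thus $\|Y\|$ is bounded away from zero, and (3.8) keeps every $y_l$ positive up to and including $\tau=c$. □

## 3.5 Dead ends

The next forcing is modelled on the commutator motions of control theory. One pushes along the first axis, pushes along the second, undoes the first push, and undoes the second.

A small nonzero point of an axis responds only to the pushes along that axis, and comes back to a small nonzero point. The origin behaves differently. It follows the first push, ignores the second, returns with the third, and is carried away by the fourth. Accumulating such cycles leaves no way to start from the origin.

**Proposition 3.4.** *There is a forcing supported in $[c,c+\ell]$, of arbitrarily small $C^2$ norm, with the following property. If $A$ agrees with it on $[c,c+\ell]$, then:*

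*(a) no tracked solution with $Y[c]=0$ continues past $\tau=c$;*

*(b) if $Y[c]$ is nondiagonal, then $Y$ keeps its sign and remains nondiagonal while $c\le\tau\le c+\ell$.*

*Proof.* **The forcing.** For $j\ge0$, let $\tau_j:=c+2^{-j}\ell$. Call $[\tau_{j+1},\tau_j]$ the $j$th *cycle*, and let $I_{j,1},\dots,I_{j,4}$ be its successive closed quarters. On this cycle, set

$$a_1:=\delta_j(\psi_{I_{j,1}}-\theta_{j,1}\psi_{I_{j,3}}),\qquad a_2:=\delta_j(\psi_{I_{j,2}}-\theta_{j,2}\psi_{I_{j,4}}),$$

and $a_l:=0$ for $l\ge3$. The numbers $\theta_{j,l}\in[0,9]$ are fixed below.

Given a small $\eta>0$, choose the amplitudes $\delta_j>0$ successively so that

$$\delta_j\|\psi_{I_{j,1}}\|_{C^{j+2}}\le2^{-j}\eta,\qquad \delta_{j+1}\le\frac{\delta_j}{400},\qquad 80\delta_j<\omega^{\circ4j}(1/j)\quad(j\ge1).\tag{3.10}$$

Here $\omega^{\circ k}$ is the $k$th iterate of $\omega$. Whatever the $\theta_{j,l}$ are, the first condition makes the forcing smooth, with $C^2$ norm $O(\eta)$.

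**Tuning the return.** Fix $j$ and $l\in\{1,2\}$. Solve (3.9) across cycle $j$ from an initial value with $|z|\le1$. The bound $|z|\le1$ persists, so $\dot\tau\in[1/2,2]$. In the variation-of-constants formula for $z$, a completed pulse $\delta_j\psi_I$ then contributes an amount in $[\delta_j/4,\,2\delta_j]$.

Start from $z=0$. The final value is positive if $\theta_{j,l}=0$. It is at most $2\delta_j-9\delta_j/4<0$ if $\theta_{j,l}=9$. By continuous dependence, we can choose $\theta_{j,l}\in(0,9)$ so that the final value is zero.

Regard these tuned solutions as functions of $\tau$, and concatenate them over all cycles. The resulting function $\phi_l$ tends to zero as $\tau\downarrow c$ and solves

$$\frac{dz}{d\tau}=\frac{a_l(\tau)-z}{1-\tau+a_l'(\tau)z},\qquad\text{with }\ \phi_l(\tau_j)=0\ \text{ for all }j.\tag{3.11}$$

In each cycle, $\phi_l$ vanishes before the first pulse of $a_l$ and after the second, and it is positive between them. For $l\ge3$, put $\phi_l:=0$.

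To prove (a), suppose that a tracked solution with $Y[c]=0$ reaches $\tau_J$ for some $J$. The integral of $\|A\|\,d\tau$ over cycle $i$ is at most $20\delta_i$. By (3.7) and (3.10),

$$\|Y[\tau_j]\|\le40\sum_{i\ge j}\delta_i\le80\delta_j\qquad(j\ge J).\tag{3.12}$$

**Step 1: $Y[\tau_i]$ is diagonal for all $i\ge J$.** Otherwise, choose $j>i$ with $1/j\le\Delta[\tau_i]$. Apply Lemma 3.2(c) backwards through the $4(j-i)$ quarters between $\tau_i$ and $\tau_j$. This gives

$$\|Y[\tau_j]\|\ge\Delta[\tau_j]\ge\omega^{\circ4(j-i)}(1/j)\ge\omega^{\circ4j}(1/j)>80\delta_j,$$

contrary to (3.12).

For $j\ge J$, cycle $j$ therefore starts at a point $z_0E_l$ with $|z_0|\le80\delta_{j+1}\le\delta_j/5$.

**Step 2: if $z_0\ne0$, then $Y$ stays on $\mathbb RE_l$ during the cycle and ends away from zero.** Let $z$ solve (3.9) from $z_0$. If $l\ge3$, then $z$ never vanishes. If $l\le2$, then:

- before the first pulse of $a_l$, $z$ is nonzero because $\dot z=-z$;
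- between the two pulses, $z\ge\delta_j/4-\delta_j/5>0$;
- after the second pulse, $z\ne\phi_l=0$, because distinct solutions of the scalar equation in (3.11) cannot meet.

Thus $z$ is nonzero at $\tau_j$, and on every quarter whose pulse belongs to another axis. Applying Lemma 3.2(a) or (b) to each quarter in turn gives $Y=zE_l$ on the whole cycle.

**Step 3: if $z_0=0$, the cycle also ends away from zero.** Apply parts (a), (b) and (a) of Lemma 3.2 to the first three quarters. They give $Y=\phi_1E_1$ there, so $Y=0$ at the start of the fourth quarter.

By Lemma 3.2(a), $Y$ then lies on $\mathbb RE_2$ and obeys (3.9). It receives only the pulse $-\theta_{j,2}\delta_j\psi_{I_{j,4}}$, and ends at a nonzero point.

**Step 4: contradiction.** By Steps 2 and 3, $Y[\tau_j]\ne0$ for every $j\ge J$. Each cycle starts where another one ends, so Step 2 applies to all cycles with $j\ge J$.

Hence $Y=zE_l$ on $(c,\tau_J]$ for a single index $l$. The function $z$ solves the differential equation in (3.11) and tends to zero as $\tau\downarrow c$. That equation is smooth near $(c,0)$, so $z=\phi_l$ by uniqueness. This gives $Y[\tau_j]=0$, a contradiction, and (a) is proved.

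For (b), continuity keeps $\|Y\|$ bounded away from zero for a short time after $\tau=c$. During that time, (3.8) keeps $Y$ nondiagonal. Only finitely many quarters remain afterwards, and Lemma 3.2(c) applies to each. As $Y$ never vanishes, it keeps its sign. □

## 3.6 Breakdown from most initial points

Let $X_{11}$ denote the leading $(r-1)\times(r-1)$ block of $X$, and define

$$\mathcal G_\varepsilon:=\{X\in S_r(n):\ \|X\|>\varepsilon,\ \ \sigma_{r-1}(X_{11})>\varepsilon\|X\|\}.$$

**Theorem 3.5.** *Let $2\le r<n$ and $0<\varepsilon<1/\sqrt{r-1}$. There is a cost $f\in C^\infty(S(n))$ with the following properties.*

*(a) $\|\nabla^2f(X)-\mathrm{Id}\|_2\le\varepsilon$ for all $X$. Moreover, $f(X)=\frac12\|X\|^2$ near the origin and whenever $\|X\|\ge\varepsilon$.*

*(b) From every $X_0$ in an open subset of $\mathcal G_\varepsilon$ of full measure, (1.2) has exactly one maximal solution. Its domain is a compact interval $[0,T]$, its rank is $r$ on $[0,T)$, and $X(T)$ is a dead end of rank $r-1$.*

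*Proof.* **Step 1: two traps.** We assemble $A$ from four pieces.

| Clock interval | Forcing |
|---|---|
| $[0,\ell]$ | Proposition 3.3, with $\varsigma=1$ and size $\mu'$ |
| $[\ell,2\ell]$ | Proposition 3.4 |
| $[2\ell,3\ell]$ | Proposition 3.3, with $\varsigma=-1$ and size $\mu$ |
| $[3\ell,4\ell]$ | Proposition 3.4 |

Take all pieces small enough that Lemma 3.1 applies and $\|\nabla^2h\|_2\le\varepsilon$. Having fixed $\mu$, shrink the first two pieces so that $\mu'\le\mu/2$ and $\|A\|\le\mu$ on $[0,2\ell]$.

Consider a maximal solution that is tracked, with $Y[0]$ nondiagonal and $\|Y[0]\|\le\mu'$. By Lemma 2.2, it cannot end while its rank is $r$.

If $Y[0]\succeq0$, Proposition 3.3(a) shows that its rank is $r$ until $\tau=\ell$, where $Y=0$. By Proposition 3.4(a), it ends there.

If $Y[0]\preceq0$, part (b) of both propositions shows that $Y$ stays nondiagonal and negative semidefinite up to $\tau=2\ell$. By (3.7), $\|Y[2\ell]\|\le\mu'+\mu/4\le\mu$. The second trap therefore ends the solution at $\tau=3\ell$.

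In both cases, the solution has rank $r$ until it reaches, in finite time, a dead end of rank $r-1$.

**Step 2: a funnel.** Let $\Pi:=\operatorname{diag}(0_{m\times m},I_q)$. For $L>0$, choose a smooth function $\zeta:\mathbb R\to[0,1]$ supported in $[1,L+3]$ and equal to one on $[2,L+2]$, with $\zeta'$ and $\zeta''$ bounded independently of $L$. For $\gamma>0$, put

$$w(X):=\frac\gamma2\,\zeta(\log\|X\|)\,\|\Pi X\|^2,\qquad f_0(X):=\tfrac12\|X\|^2-h(X)+w(X).$$

The support of $h$ lies in $\{1/2\le\|X\|\le3/2\}$, and that of $w$ lies in $\{e\le\|X\|\le e^{L+3}\}$.

There is a constant $M_1$, independent of $L$ and $\gamma$, such that $\|\nabla w\|\le M_1\gamma\|X\|$ and $\|\nabla^2w\|_2\le M_1\gamma$. Fix $\gamma$ with $M_1\gamma\le\varepsilon/2$. Then $\|\nabla^2f_0-\mathrm{Id}\|_2\le\varepsilon$ everywhere.

For $\|X\|\ge2$, there is a scalar function $\beta$ such that

$$\nabla f_0(X)=\beta(X)X+\frac{\gamma\zeta}{2}(\Pi X+X\Pi).$$

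In particular, $Q_X\nabla f_0(X)Q_X=0$, so (1.2) reduces to $\dot X=-\nabla f_0(X)$ in this region. Its solutions are positive multiples of

$$e^{-\nu\Pi}X_0e^{-\nu\Pi},\qquad \nu(t):=\frac\gamma2\int_0^t\zeta(\log\|X(t')\|)\,dt',$$

and they satisfy $\frac{d}{dt}\log\|X\|\in[-2,-1/2]$.

Let $X_0\in S_r(n)$ satisfy $\|X_0\|>e^{L+3}$ and $\sigma_m((X_0)_{11})>\varepsilon\|X_0\|$. Its trajectory keeps rank $r$ and reaches the sphere $\|X\|=2$ with $\nu\ge\gamma L/4$. At that moment, it is a positive multiple of

$$\tilde X:=\frac{1}{\|(X_0)_{11}\|}\begin{bmatrix}(X_0)_{11}&e^{-\nu}(X_0)_{12}\\ e^{-\nu}(X_0)_{21}&e^{-2\nu}(X_0)_{22}\end{bmatrix}.$$

The distance from $\tilde X$ to $\mathcal K$ is at most $\varepsilon^{-1}e^{-\gamma L/4}$.

For large $L$, the open ray through $\tilde X$ lies in $\mathcal V$, and the clock is negative at its point of norm $2$. Since $A$ and $A'$ vanish for $\tau\le0$, the solution follows this ray to the point $X_1:=\tilde X/\|B(\tilde X)\|$, where $\tau=0$.

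As $L\to\infty$, both $d(X_1,\mathcal K)$ and $\|Y(X_1)\|$ tend to zero, uniformly in $X_0$. Fix $L$ so that they are at most $\rho/2$ and $\mu'$, respectively. Step 1 then applies unless $Y(X_1)$ is diagonal.

**Step 3: the exceptional set.** Consider the map that sends the direction of $X_0$ to the direction of its trajectory at norm $2$. Up to scaling, it is the transit map between two spheres for a smooth vector field on $S_r(n)$ that is transverse to them. It is therefore a diffeomorphism of $\{X\in S_r(n):\|X\|=1\}$.

In $\mathcal V\cap S_r(n)$, the matrices with diagonal $Y$ form a relatively closed cone. This cone is a finite union of submanifolds of codimension $q-1\ge1$. The exceptional initial points thus form a relatively closed null set. From all the other initial points considered in Step 2, the maximal solution behaves as in (b). It is unique because its rank is $r$ until it ends.

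**Step 4: rescaling.** Set $f(X):=\lambda^2f_0(X/\lambda)$ with $\lambda:=\varepsilon e^{-L-3}$. This preserves the bound on the Hessian and multiplies all solutions by $\lambda$. Properties (a) and (b) follow. □

**Corollary 3.6.** *Let $2\le r<n$, let $X_0$ have an absolutely continuous law on $S_r(n)$, and let $\eta>0$. There is a $C^\infty$ strongly convex cost, with condition number at most $1+\eta$, such that with probability at least $1-\eta$ the inclusion (1.2) has no global solution from $X_0$.*

*Proof.* Each component of $S_r(n)$ contains a matrix $\operatorname{diag}(I_k,-I_{r-k},0)$, at which the analytic function $\det X_{11}$ is nonzero. Its zero set is therefore null. Hence $\mathcal G_\varepsilon$ increases to a set of full measure as $\varepsilon\downarrow0$. Apply Theorem 3.5 with $\varepsilon$ small. □

The corollary covers the initialization $X_0=UU^\top$, with $U$ Gaussian, used in [1, Section 3.4].

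## 3.7 Implication for the discrete algorithm

For the cost of Theorem 3.5, $\langle\nabla f(X),X\rangle\ge(1-\varepsilon)\|X\|^2$. Since $-X\in T_C(X)$, the stationarity measure satisfies

$$\|P_{T_C(X)}(-\nabla f(X))\|\ge(1-\varepsilon)\|X\|.$$

The origin is thus the only stationary point, the cost admits no apocalypse, and the trajectories reach their dead ends at a speed bounded away from zero.

P²GD is defined at a dead end as it is everywhere else. However, no limit of its interpolated iterates, as the step size tends to zero, can solve (1.2) beyond time $T$. The same holds for the corrected methods of [4], and for any other discretization.

Krasovskii solutions do continue forever, because $\nabla f$ is globally Lipschitz [6, Corollary 4.3]. They obey (1.2) at almost every time at which their rank is $r$. By Theorem 3.5, each of them must therefore spend a set of times of positive measure in the singular set, moving with a velocity that is not a projection of $-\nabla f$.

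# Chapter 4. Dependence on the cost

The forcings of Chapter 3 vanish to infinite order at the dead ends. This chapter shows that a degeneracy of infinite order is necessary. We write $F:=-\nabla f$ and, for $X\in S_r(n)$,

$$g(X):=F(X)-Q_XF(X)Q_X.$$

## 4.1 A necessary condition for a dead end

We use Rellich's theorem [11, Chapter II, §6]. It states that a real-analytic curve in $S(n)$ can locally be written as $\sum_i\lambda_i(t)u_i(t)u_i(t)^\top$, with analytic $\lambda_i$ and analytic orthonormal $u_i$. We also use a curvature bound of the kind familiar from dynamical low-rank approximation [8], [10].

**Lemma 4.1.** *If $X\in S_r(n)$, $X'\in C$ and $H=Q_XHQ_X\in S(n)$, then*

$$|\langle H,X'-X\rangle|\le\frac{\|H\|_2}{2\sigma_r(X)}\|X'-X\|^2.$$

*Proof.* Assume $H\ne0$, and let $\theta=\pm\sigma_r(X)/\|H\|_2$. By the Eckart–Young theorem, $X$ is a point of $C$ nearest to $X+\theta H$. Expanding $\|\theta H\|^2\le\|X+\theta H-X'\|^2$ gives the claim. □

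**Proposition 4.2.** *Let $X_0$ be a dead end, and let $Z$ solve the unconstrained equation $\dot Z=F(Z)$ with $Z(0)=X_0$. Then $\sigma_r(Z(t))=O(t^N)$ as $t\downarrow0$, for every $N$.*

*Proof.* Suppose that $\sigma_r(Z(t))$ is not $O(t^{N+1})$ for some $N\ge1$. We construct a solution from $X_0$.

**An approximate solution.** Apply Rellich's theorem to the Taylor polynomial $\hat Z$ of $Z$ of degree $N$. Order its eigenvalues so that $|\lambda_1|\ge\dots\ge|\lambda_n|$ for small $t\ge0$. Since $\operatorname{rank}X_0<r$, we have

$$|\lambda_r(t)|=bt^k+O(t^{k+1}),\qquad b>0,\quad 1\le k\le N.$$

Put $\hat X:=\sum_{i\le r}\lambda_iu_iu_i^\top$ and $S:=\hat Z-\hat X$. Then $\hat X(0)=X_0$. The curve $S$ is analytic and $\|S\|_2\le|\lambda_r|$, so

$$\|\dot S\|_2\le kbt^{k-1}+O(t^k),\qquad F(\hat X)=\dot{\hat X}+\dot S+O(t^k).$$

For $t>0$, the matrix $\dot{\hat X}$ is tangent to $S_r(n)$ at $\hat X$. The matrix $\dot S$ equals the normal vector $\sum_{i>r}\dot\lambda_iu_iu_i^\top$ up to $O(t^k)$. Hence, for some constant $M_2$,

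$$\|g(\hat X)-\dot{\hat X}\|\le M_2t^k.\tag{4.1}$$

**An estimate near it.** For $0<\eta<b/2$ and small $t>0$, consider the tube of points $X\in C$ with $\|X-\hat X(t)\|\le\eta t^k$. In this tube, $\sigma_r(X)\ge(b-\eta-O(t))t^k$.

For $i\le r$, the identity $\lambda_iQ_Xu_i=Q_X(\hat X-X)u_i$ gives $\|Q_Xu_i\|\le\eta t^k/|\lambda_i|$. Analyticity gives $\dot\lambda_i=O(|\lambda_i|/t)$. Together these yield $\|Q_X\dot{\hat X}Q_X\|=O(\eta^2t^{k-1}+t^k)$, and therefore

$$\|Q_XF(X)Q_X\|_2\le\big(kb+O(\eta^2+t)\big)t^{k-1}.$$

Choose $\eta$ small, and then $\delta>0$ small. Apply Lemma 4.1 at two points $X,X'$ of the tube, and use the local Lipschitz continuity of $F$. For $0<t\le\delta$, this gives

$$\langle X-X',g(X)-g(X')\rangle\le\frac{k+1/2}{t}\,\|X-X'\|^2.\tag{4.2}$$

**An exact solution.** Shrink $\delta$ so that $2M_2\delta<\eta$. For $t_0\in(0,\delta)$, solve $\dot X=g(X)$ with $X(t_0)=\hat X(t_0)$. While $X$ is in the tube, (4.1), (4.2) and Grönwall's inequality give

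$$\|X(t)-\hat X(t)\|\le M_2t^{k+1/2}\int_{t_0}^t u^{-1/2}\,du\le2M_2t^{k+1}<\eta t^k.$$

The solution therefore exists and stays in the tube on $[t_0,\delta]$.

These curves have uniformly bounded speed. By the Arzelà–Ascoli theorem, along some sequence $t_0\downarrow0$ they converge locally uniformly on $(0,\delta]$. The limit is Lipschitz, has rank $r$, solves $\dot X=g(X)$, and tends to $X_0$ as $t\downarrow0$. Thus $X_0$ is not a dead end. □

## 4.2 Generic costs

Let $D:=\dim S(n)$, and let $\mathcal P$ be the space of polynomials on $S(n)$ of degree at most $D$. For $p\in\mathcal P$, put $f_p(X):=f(X)+e^{-\|X\|^2}p(X)$.

**Theorem 4.3.** *Let $f\in C^\infty(S(n))$ be bounded below on $C$. For almost every $p\in\mathcal P$, the cost $f_p$ has no dead end. Consequently, a solution starts from every point of $C$, and all maximal solutions are global. The same holds for $f$ itself if $r=1$ or if $f$ is real analytic.*

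*Proof.* By Lemma 2.2, it suffices to exclude dead ends. The gradient cannot vanish at a dead end, since the constant curve would then be a solution.

If $r=1$, a dead end must be the origin. A nonzero gradient there makes $\sigma_1(Z(t))$ of order $t$, contrary to Proposition 4.2.

If $f$ is analytic, Proposition 4.2 forces all $r\times r$ minors of the analytic curve $Z$ to vanish identically. Then $Z$ stays in $C$. Its velocity $F(Z)$ lies in $T_C(Z)$, so $Z$ itself is a solution.

For the general case, work on the open set of pairs $(X_0,p)\in S(n)\times\mathcal P$ with $v:=-\nabla f_p(X_0)\ne0$. Define

$$J(X_0,p):=\big(Z(0),\dot Z(0),\dots,Z^{(D)}(0)\big)\in S(n)^{D+1},$$

where $Z$ is the unconstrained gradient curve of $f_p$ from $X_0$.

*The map $J$ is a submersion.* Its first component is $X_0$. For fixed $X_0$, the derivatives of $f_p$ at $X_0$ of orders $0,\dots,D$ are affine coordinates on $\mathcal P$. If $T_j$ denotes the $j$th of them, then $Z^{(j)}(0)$ equals $-T_j[v,\dots,v,\cdot]$ plus terms involving only lower derivatives. Since $v\ne0$, the map $T\mapsto T[v,\dots,v,\cdot]$ on symmetric $j$-linear forms is onto. The differential of $J$ is thus block triangular with surjective diagonal blocks.

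*Dead ends map into a small set.* At a dead end, Proposition 4.2 and Rellich's theorem, applied to the Taylor polynomial of degree $D$, show that $Z$ has the same $D$-jet as a curve $\sum_{i<r}\lambda_iu_iu_i^\top$.

The parameters $(\lambda_i,u_i)_{i<r}$, with orthonormal $u_i$, range over a manifold of dimension $\dim S_{r-1}(n)\le D-1$. The possible jets therefore lie in a smooth image of a manifold of dimension at most $(D+1)(D-1)$. This image has Hausdorff codimension at least $D+1$ in $S(n)^{D+1}$.

Its preimage under the submersion $J$ has Hausdorff dimension at most $D+\dim\mathcal P-(D+1)$. The projection of that preimage to $\mathcal P$ is a null set. □

# Conclusion

We asked whether the continuous-time model of P²GD exists for all time from a random initial point. For every rank bound $2\le r<n$, the answer is no, even for smooth costs whose condition number is arbitrarily close to one. The kind of trapping that gives global existence on the double cone can, once the rank bound is at least two, be used to lead most trajectories into dead ends. Breakdown can thus be typical with respect to the initial point. By Theorem 4.3, it is exceptional with respect to the cost, as apocalypses themselves are in the semialgebraic setting [12].

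The costs of Theorem 3.5 are purpose-built, and the theorem does not assert that P²GD fails to minimize them. The probability of breakdown is arbitrarily close to one, but we have not obtained probability one. It remains open whether a smooth strongly convex cost can stop every trajectory that starts outside a bounded neighbourhood of its minimizer.
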